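# On the Optimal Sample Complexity of Learning under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on one distribution can be made reliable on any other, provided it sees unlabeled target data and may abstain. This is the guarantee of *PQ learning*: error at most $\epsilon$ on the target and rejection at most $\alpha$ on the source. Its cost in data has remained unresolved. For VC dimension $d$ and $\alpha=\epsilon$, the best general bound asks for $\tilde O(d/\epsilon^2)$ points from each distribution and exceeds the known lower bound by a logarithm. We determine both worst-case sample sizes up to universal constants, in all parameters. The source sample must have size of order $d\ln(1/\epsilon)/(\alpha\epsilon)$, so the logarithm that can be removed from PAC learning is unavoidable here. The target sample needs only order $d\ln(1/\epsilon)/\epsilon$ points. With $K$ times more source data, this falls to order $(d/\epsilon)\log_K(K/\epsilon)$ and no further. A learner that hides source points among the target points attains these rates with polynomially many calls to a risk minimization oracle whenever $\alpha\ge\epsilon^{O(1)}$. We also show that a multiclass problem is PQ learnable exactly when its graph dimension is finite.

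## 1 Introduction

Learned classifiers are routinely applied to inputs unlike those they were trained on. When the source distribution $P$ and the target distribution $Q$ are unrelated, no classifier that must always answer can be guaranteed to be accurate (Ben-David et al., 2010). Goldwasser et al. (2020) showed that abstention removes this obstacle. Their model, PQ learning, asks for a classifier that rarely errs on $Q$ and rarely abstains on $P$. Their algorithm, Rejectron, repeatedly trains a *critic* that agrees with a reference classifier on source data and disagrees with it on target data. It abstains wherever some critic objects.

How much data this requires is only partly understood. Rejectron brings both rates below $\epsilon$ using $\tilde O(d/\epsilon^2)$ labeled source points and equally many unlabeled target points. The accompanying lower bound is $\Omega(d/\epsilon^2)$, for samples of equal size. Two questions remain. Can the logarithm be removed, as Hanneke (2016) did for PAC learning? And must the target sample be as large as the source sample? The second question matters because target data is often what is scarce just after a shift.

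In this work, we answer both questions in the negative. At constant confidence, the optimal source sample size, and the optimal target sample size that accompanies it, are

$$
n=\Theta\!\left(\frac{d\ln(1/\epsilon)}{\epsilon^2}\right),\qquad m=\Theta\!\left(\frac{d\ln(1/\epsilon)}{\epsilon}\right).
$$

The bound on $n$ holds even if $Q$ is known, and even for halfspaces. The bound on $m$ improves on Rejectron by a factor of $1/\epsilon$, and our learner needs only the oracle that Rejectron uses.

More generally, we allow separate error, rejection and confidence parameters and find the whole region of achievable pairs $(n,m)$ up to constants. The lower bound plants a line in a large incidence structure, where neither sample can locate it. The upper bounds must keep the critics from memorizing a small target sample. We do this in two ways: by mixing source points into the target sample, and by replacing the maximization of disagreement with a soft maximization.

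We give two applications. First, we characterize multiclass PQ learnability, which turns out to be strictly more demanding than PAC learnability. Second, we show that the smaller target sample also suffices when labels are arbitrarily noisy.

## 2 Related Work

Our results draw on two lines of research: optimal rates in learning theory, and abstention under distribution shift.

### 2.1 Optimal Rates in Learning Theory

Any consistent classifier from a class of VC dimension $d$ reaches error $\epsilon$ after $O(d\ln(1/\epsilon)/\epsilon)$ examples (Blumer et al., 1989). The logarithm is necessary for $\epsilon$-nets (Komlós et al., 1992) and for the worst consistent classifier (Auer & Ortner, 2007). Hanneke (2016) removed it with a majority vote. Our lower bound is in the spirit of the $\epsilon$-net constructions, but it applies to every learner.

We use Hanneke's theorem, as well as the martingale argument of Aden-Ali et al. (2023) that turns leave-one-out bounds into high-probability bounds. Our second learner builds a finite list by trying all labelings of an unlabeled sample, as in Hopkins et al. (2022). It then selects from this list with the exponential mechanism (McSherry & Talwar, 2007), which Gupta et al. (2010) applied to covering problems.

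### 2.2 Abstention and Disagreement under Shift

The closest work is that of Goldwasser et al. (2020), and the filtering routine inside our first learner is a form of their Rejectron. Its critic objective is a weighted version of the *disagreement discrepancy* of Rosenfeld & Garg (2023). Ginsberg et al. (2023) use such critics to detect harmful shifts.

Kalai & Kanade (2021a) relate efficient PQ learning to reliable learning. Kalai & Kanade (2021b) obtain fast rates for a combined cost of errors and abstentions on $Q$, with an additive total variation term, and they classify a new point by placing it in the test sample. We use that device too. To control rejection on $P$ as well, we mix held-out source points into the test sample. Such mixing is used for false discovery control in novelty detection (Marandon et al., 2024).

More recent work studies running time under distributional assumptions (Goel et al., 2024; Chandrasekaran et al., 2026), the relation to testable learning (Klivans et al., 2026), and error benchmarks (Stavropoulos, 2026). To our knowledge, the distribution-free sample bounds of Goldwasser et al. have not been improved.

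## 3 Problem Setting and Preliminaries

Let $\mathcal X$ be an input space, $\mathcal Y$ a possibly infinite label space, and $P,Q$ arbitrary distributions on $\mathcal X$. We make the usual measurability assumptions. The parameters $\epsilon,\alpha,\delta$ lie in $(0,1/2]$, and we write $L=\ln(1/\delta)$. All hidden constants are universal. Samples are counted with multiplicity, $W+x$ and $W-x$ add and remove one copy of $x$ from a multiset $W$, and $X_{<t}$ is the multiset of the first $t-1$ entries of a sequence $X$.

### 3.1 Models

Labels are given by an unknown $f^\star$ in a known class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The *graph dimension* of $\mathcal H$ (Natarajan, 1989) is the supremum, over all functions $h\colon\mathcal X\to\mathcal Y$, of the VC dimension of the disagreement sets

$$
\big\{\{x: f(x)\neq h(x)\} : f\in\mathcal H\big\}.
$$

It equals the VC dimension of the error sets $\{(x,y):f(x)\ne y\}$. For binary labels it is the VC dimension of $\mathcal H$. Unless stated otherwise, $d\ge1$ is an upper bound on it.

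### 3.2 Error and Rejection

A *selective classifier* is a map $g\colon\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ denotes abstention. We evaluate it by

$$
\operatorname{err}_Q(g)=Q\big(g(x)\notin\{f^\star(x),\bot\}\big),\qquad \operatorname{rej}_P(g)=P\big(g(x)=\bot\big).
$$

### 3.3 Standard Tools

A family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points (Sauer's lemma). Its $j$-fold unions have VC dimension at most $2dj\log_2(3j)$ (Blumer et al., 1989). We also need the optimal PAC bound, which we state for the empty target concept.

**Theorem 1** (Hanneke, 2016). *For each $n$ there is a list $\mathcal I_n$ of subsets of $\{1,\dots,n\}$, of odd length at most $3n$, with the following property. Let $\mathcal E\ni\emptyset$ be a family of VC dimension at most $d$. Let $F$ map each finite sequence to a member of $\mathcal E$ containing none of its entries. If $Z\sim\mu^n$, then with probability at least $1-\delta$,*

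$$
\mu\{x: x\in F(Z_I)\text{ for more than half of the }I\in\mathcal I_n\}=O\big((d+L)/n\big).
$$

## 4 Sample Complexity of PQ Learning

We first define the achievable sample sizes and the curve that describes them. We then reduce generalization to a leave-one-out count. Next we show that no learner can beat the curve. Finally, we give two learners that attain it.

### 4.1 Achievable Sample Sizes

**Definition 2** (Achievability). A pair $(n,m)$ is $(\epsilon,\alpha,\delta)$-*achievable* for $\mathcal H$ if some possibly randomized learner has the following guarantee for all $P$, $Q$ and $f^\star\in\mathcal H$. Given $n$ independent points from $P$ labeled by $f^\star$, and $m$ independent unlabeled points from $Q$, it returns a selective classifier $g$ that satisfies $\operatorname{err}_Q(g)\le\epsilon$ and $\operatorname{rej}_P(g)\le\alpha$ with probability at least $1-\delta$.

The original model of Goldwasser et al. is the case $\alpha=\epsilon$. For a trade-off parameter $K\ge2$, define

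$$
n_K=\frac{Kd\ln(1/\epsilon)}{\alpha\epsilon}+\frac{L}{\alpha},
\qquad
m_K=\frac{d\log_K(K/\epsilon)+L}{\epsilon}.
\tag{1}
$$

As $K$ grows from $2$ to $1/\epsilon$, the logarithm in $m_K$ shrinks to a constant.

### 4.2 Reformulation via Leave-One-Out Counts

Rejectron uses up to $1/\epsilon$ critics, and each may memorize about $d$ target points. A uniform convergence analysis therefore needs $\epsilon m\gtrsim d/\epsilon$. We instead count how many points of a sample would be handled badly if each were held out in turn. The following lemma converts that count into a population bound. It adapts an argument of Aden-Ali et al. (2023) and is proved in Appendix A.

**Lemma 3.** *Let $Z\sim\mu^{2k}$, and let $\ell(W,z)\in[0,1]$ be a function of a multiset and a point. Let $G$ be the event that $\sum_{z\in W}\ell(W-z,z)\le\kappa$ for every sub-multiset $W$ of $Z$. Then*

$$
\Pr\left[G\ \text{ and }\ \frac1k\sum_{t=k+1}^{2k}\mathbb E_{z\sim\mu}\,\ell(Z_{<t},z)>\frac{4(\kappa+L)}{k}\right]\le\delta .
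$$

PQ learning needs two such counts, one for $P$ and one for $Q$, from a rule that does not know which distribution produced the query.

### 4.3 Limits of Any Learner

Our first result shows that the curve (1) cannot be improved. The proof is in Appendix B.

**Theorem 4.** *There is a universal $c>0$ such that, for every $d\ge2$, some binary class of VC dimension at most $d$ has the following property. If $\epsilon\le10^{-6}$, $\alpha\le1/64$, $\delta\le1/16$ and $(n,m)$ is achievable, then*

$$
n\ge c\,n_K\quad\text{and}\quad m\ge c\,m_K\qquad\text{for some }K\ge2 .
$$

*The same holds for homogeneous halfspaces in $\mathbb R^d$ when $d\ge15$.*

The contrast with PAC learning has a simple source. In our construction, nearly every point lies on many lines that the source sample has missed. A PAC learner may ignore these lines, because it pays only for source mass. A PQ learner cannot, because any one of them might have no source mass, substantial target mass, and the opposite label.

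### 4.4 A New Oracle-Efficient Learner

We now describe a learner with integer parameters $K\ge2$, $\Gamma\ge4$ and $b$, and a threshold $a>0$. Their values and all proofs are given in Appendix C.

The learner takes $n=4Kb$ source examples and a target sample $X$ of even size $m$. The first $2b$ source examples form a sequence $D$ of *decoys*, whose labels it ignores. The remaining examples form $S$. Let $M(f)$ be the number of mistakes of $f$ on $S$, and let the reference classifier $h\in\mathcal H$ minimize $M$.

**Filtering a pool $W$ of inputs.** Set $W'=W$ and find a critic $f\in\mathcal H$ maximizing

$$
\Delta(f)=\big|\{x\in W':f(x)\ne h(x)\}\big|-\Gamma M(f).
\tag{2}
$$

If $\Delta(f)\le\Gamma a$, stop. Otherwise delete from $W'$ every point at which $f\ne h$, and repeat. Ties are broken by a fixed rule that sees the pool only as a multiset.

**Classifying a query $x$.** Filter the pool $D_{<s}+X_{<t}+x$ for every $s\in(b,2b]$ and $t\in(m/2,m]$. Set $g(x)=\bot$ if $x$ is deleted in at least half of these runs, and $g(x)=h(x)$ otherwise.

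The filter cannot tell decoys, target points and the query apart. A query from $Q$ is therefore exchangeable with the target points, few of which survive with a wrong label. A query from $P$ is exchangeable with the decoys, few of which are deleted.

**Theorem 5.** *For every class of graph dimension at most $d$ and every $K\ge2$, this learner, with suitable parameters, meets Definition 2 with*

$$
n=O\!\left(\frac{Kd\ln\frac1{\alpha\epsilon}}{\alpha\epsilon}+\frac L\alpha\right),
\qquad
m=O\!\left(\frac{d\log_K\frac K{\alpha\epsilon}+L}{\epsilon}\right).
$$

*For binary labels, computing $g(x)$ takes $\operatorname{poly}(n,m)$ operations and calls to an empirical risk minimization oracle for $\mathcal H$.*

These sizes match Theorem 4 along the whole curve whenever $\alpha\ge\epsilon^{O(1)}$. Setting $\alpha=\epsilon$ and solving for $\epsilon$ gives the minimax rate of the original model.

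**Corollary 6.** *Let $\alpha=\epsilon$, $\delta=1/16$ and $d\ge2$, and let $n/d$ be sufficiently large. In the worst case over classes of VC dimension at most $d$, the smallest $\epsilon$ achievable from $n$ source examples and any number of target points is*

$$
\Theta\Big(\sqrt{d\ln(n/d)/n}\Big).
$$

*To attain this rate within a fixed constant factor, $\Theta\big(\sqrt{dn\ln(n/d)}\big)$ target points are necessary and sufficient.*

### 4.5 Arbitrarily Small Rejection Rates

Theorem 5 has $\alpha$ inside its logarithms, while (1) does not. To close this gap, we draw committees of critics at random. A committee's weight is multiplied by $K$ for each target point on which some member disagrees with the reference, and each member incurs a fixed penalty. One extra target point multiplies the odds of rejecting that point by exactly $K$, so pooling $K$ independent committees compensates for not having seen it. Appendix D combines this observation with Theorem 1.

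**Theorem 7.** *For every class of graph dimension at most $d$ and every $K\ge2$, some pair with $n=O(n_K)$ and $m=O(m_K)$ is achievable.*

Theorems 4 and 7 determine the worst-case achievable region up to universal constants. In particular, the target sample need not grow as the permitted rejection rate tends to zero. We make no claim of computational efficiency for this second learner.

## 5 Applications

We draw two consequences of the analysis. Their proofs are in Appendix E.

### 5.1 Application: Multiclass Learnability

Call $\mathcal H$ *PQ learnable* if some pair $(n,m)$ is achievable for every $\epsilon,\alpha,\delta$.

**Theorem 8.** *A class is PQ learnable if and only if its graph dimension is finite. If its graph dimension is at least $d$, then every achievable pair with $\epsilon\le1/32$, $\alpha\le1/64$ and $\delta\le1/16$ has $n\ge(d-1)/(64\alpha)$.*

PAC learnability is governed by the smaller DS dimension (Brukhim et al., 2022), and some PAC learnable classes have infinite graph dimension (Daniely et al., 2015). The two notions of learnability therefore coincide for binary labels and differ in general.

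### 5.2 Application: Noisy Labels

Now let $P$ and $Q$ be arbitrary distributions on $\mathcal X\times\mathcal Y$. Errors are measured against the observed label, and target labels remain hidden from the learner.

**Corollary 9.** *With*

$$
m=O\!\left(\frac{d\ln\frac1{\alpha\epsilon}+L}{\epsilon}\right),\qquad n=O(m/\alpha),
$$

*the learner of Section 4.4 satisfies the following for each $f\in\mathcal H$. With probability at least $1-\delta$,*

$$
\operatorname{rej}_P(g)\le\alpha,\qquad
\operatorname{err}_Q(g)\le\operatorname{err}_Q(f)+O\!\left(\frac{\operatorname{err}_P(f)}{\alpha}\right)+\epsilon .
$$

The learner need not know either noise level. Taking $\alpha=\sqrt{\operatorname{err}_P(f)}$ recovers the square-root dependence on noise that Goldwasser et al. showed to be unavoidable.

**Remark 10.** The logarithm in the source sample can be paid for with unlabeled data. In the noiseless binary case, $O((d+L)/(\alpha\epsilon))$ labels give a classifier with source error $\alpha\epsilon$ (Hanneke, 2016). Labeling further source points with this classifier and applying Corollary 9 with $f=f^\star$ gives target error $O(\epsilon)$.

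## 6 Conclusion

The two samples in PQ learning play different roles. The source sample must grow as $d\ln(1/\epsilon)/(\alpha\epsilon)$, logarithm included. The target sample can be almost as small as an ordinary PAC sample, and additional source data reduces it at the rate given by (1).

Two computational questions remain. Our oracle-efficient learner calls its oracle at prediction time, whereas Rejectron returns an explicit committee. We do not know whether the same rates are possible with oracle calls during training alone. We also do not know whether an oracle-efficient learner can attain (1) when $\alpha$ is smaller than every power of $\epsilon$.

#### Reproducibility statement

Appendices A–E contain the proofs of all new results. Beyond elementary probability, they use only the facts in Section 3.3 and Hoeffding's comparison of sampling with and without replacement, which is stated where it is applied.

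## A Proofs for Section 4.2

*Proof of Lemma 3.* Write $\ell_t=\ell(Z_{<t},Z_t)$ and $\bar\ell_t=\mathbb E_z\,\ell(Z_{<t},z)$. All sums run over $k<t\le2k$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-\ell_t}\mid Z_1,\dots,Z_{t-1}]\le e^{-\bar\ell_t/2}$. Hence

$$
\mathbb E\exp\Big(\sum_t(\bar\ell_t/2-\ell_t)\Big)\le1 .
$$

Next let $\mathcal G_t$ be generated by the multiset $Z_{<t+1}$ and the entries $Z_{t+1},\dots,Z_{2k}$. The event $G$ and the losses $\ell_{t+1},\dots,\ell_{2k}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the point $Z_t$ is uniform in that multiset. Using $e^u\le1+2u$ on $[0,1]$, we obtain on $G$ that

$$
\mathbb E[e^{\ell_t}\mid\mathcal G_t]\le1+2\kappa/t\le e^{2\kappa/k}.
$$

Conditioning successively on $\mathcal G_{k+1},\dots,\mathcal G_{2k}$ gives $\mathbb E[\mathbf 1_G\exp(\sum_t\ell_t)]\le e^{2\kappa}$.

By Cauchy–Schwarz, the two bounds yield $\mathbb E[\mathbf 1_G\exp(\sum_t\bar\ell_t/4)]\le e^\kappa$. Markov's inequality completes the proof. ∎

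## B Proofs for Section 4.3

We construct the class, prove an inequality that every achievable pair must satisfy, and then specialize it.

### B.1 The class

For an integer $q\ge2$, let $V_q=\{0,\dots,q-1\}\times\{0,\dots,q^2-1\}$. A *line* is a set

$$
\{(s,\ \mu s+\nu \bmod q^2):0\le s<q\},\qquad 0\le\mu<q,\quad 0\le\nu<q^2 .
$$

Each line has $q$ points, which is a fraction $p=q^{-2}$ of $V_q$. Each point lies on exactly $q$ lines. Distinct lines share at most one point, because $|(\mu-\mu')(s-s')|<q^2$.

Let $r=\lfloor d/2\rfloor$. The domain consists of a point $*$ and $r$ disjoint copies of $\bigsqcup_qV_q$, and $(i,v)$ denotes the point $v$ in copy $i$. A concept chooses at most one line in each copy, labels the chosen lines $1$, and labels everything else $0$. Shattering three points in one copy would require two distinct lines with two common points. The VC dimension is therefore at most $2r\le d$.

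Each argument below uses only one value of $q$. For fixed $q$, the class embeds in homogeneous halfspaces in $\mathbb R^{15r}$, as follows. Map $*$ to the origin. Map $(i,(s,t))$ to the $15$ monomials in $s,t$ of degree at most $4$, placed in the $i$-th block of coordinates. A line is the subset of $V_q$ on which

$$
\tfrac12-(t-\mu s-\nu)^2(t-\mu s-\nu+q^2)^2>0,
$$

and the constant $-1$ represents an empty copy. For halfspaces we thus take $r=\lfloor d/15\rfloor$. In both cases $d\le30r$.

### B.2 An inequality for achievable pairs

**Lemma 11.** *Let $\alpha\le1/64$, $\delta\le1/16$, $q\ge100$ and $p=q^{-2}$. Let $w\in\{0\}\cup[2p,1)$ satisfy $\max(w,p)\ge32\epsilon$. If $(n,m)$ is achievable, then*

$$
J:=\frac{64\,n\alpha p}{r}+\frac{m(w+p)}{r}\ln\Big(1+\frac wp\Big)>\frac{\ln q}{32}.
$$

*Proof.* Suppose that $J\le(\ln q)/32$. Put $\beta=32\alpha\le1/2$ and $V=V_q$, and write $U_A$ for the uniform distribution on a set $A$.

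**The instance.** Each copy is independently *empty* or *planted*, with equal probability. A planted copy receives a uniformly random line $A$, and these choices define $f^\star$.

The source gives mass $\beta/(rq^3)$ to every point of $\{1,\dots,r\}\times V$ with label $0$. The remaining mass, at least $1/2$, goes to $*$. All observed labels are thus $0$. The target picks a copy uniformly. Within it, it samples from $U_V$ if the copy is empty, and from $(1-w)U_V+wU_A$ if it is planted.

For an empty copy $i$, let $u_i$ be the fraction of $V$ on which $g(i,\cdot)\ne0$. For a planted copy, let $u_i$ be the fraction of its line on which $g(i,\cdot)=0$. Let $\bar u$ be the average of the $u_i$.

When the learner succeeds, abstentions contribute at most $\alpha/\beta=1/32$ to $\bar u$. Wrong labels also contribute at most $1/32$, because a planted line has target mass at least $32\epsilon$ within its copy. Therefore

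$$
\mathbb E\,\bar u\le1/16+\delta\le1/8.
\tag{3}
$$

**Reduction to testing.** Fix $i$ and the states of all other copies. Let $\mathbb P_0$ be the law of the data when copy $i$ is empty, and $\mathbb P_A$ its law when copy $i$ carries the line $A$. Let $\bar{\mathbb P}_v$ be the average of $\mathbb P_A$ over the $q$ lines through $v$. Choosing a uniform line and then a uniform point on it is the same as choosing a uniform point and then a uniform line through it. Hence

$$
\mathbb E\,u_i=\tfrac12\,\mathbb E_{v\sim U_V}\Big[\mathbb P_0\big(g(i,v)\ne0\big)+\bar{\mathbb P}_v\big(g(i,v)=0\big)\Big].
$$

We will show that $\operatorname{TV}(\mathbb P_0,\bar{\mathbb P}_v)\le1/2$ for every $v$. This gives $\mathbb E\,u_i\ge1/4$, contradicting (3). If $w=0$, the target distribution is the same in every instance, so we regard its sample as internal randomness and take $m=0$.

**First moment.** Let $\Lambda_A=d\mathbb P_A/d\mathbb P_0$. Each source point contributes a factor of at most $1+2\beta p/r$. Each target point contributes at most $1+w/p$ if it lies on $\{i\}\times A$, and at most $1$ otherwise. Thus $\mathbb E_A(\ln\Lambda_A)_+\le J$.

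Let $\Lambda'_A=\Lambda_A$ if $\Lambda_A\le\sqrt q$ and no target point equals $(i,v)$, and let $\Lambda'_A=0$ otherwise. Markov's inequality and a union bound give

$$
\mathbb E_0\Lambda'_A\ge1-\frac{2J}{\ln q}-\frac{m(w+p)}{rq}\ge1-\frac1{16}-\frac Jq .
$$

The last step uses that either $m=0$ or $\ln(1+w/p)\ge1$.

**Second moment.** The truncation gives $\mathbb E_0(\Lambda_A')^2\le\sqrt q$. Two distinct lines $A,B$ through $v$ meet only at $v$. For the corresponding source distributions,

$$
\sum_x\frac{P_A(x)P_B(x)}{P_0(x)}\le1+\frac{\beta p}{rq}+2\Big(\frac{\beta p}r\Big)^2\le1+\frac{2\beta p}{rq}.
$$

For the target distributions,

$$
\sum_x\frac{Q_A(x)Q_B(x)}{Q_0(x)}=1+\frac{w^2(q-1)}r .
$$

In the last sum, the term $x=(i,v)$ is at least $w^2q/r$, so the other terms total at most $1$. It follows that

$$
\mathbb E_0\Lambda'_A\Lambda'_B\le\Big(1+\frac{2\beta p}{rq}\Big)^n\le e^{J/q}.
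$$

Let $\Lambda'$ be the average of $\Lambda'_A$ over the lines through $v$. Since $\Lambda'\le d\bar{\mathbb P}_v/d\mathbb P_0$, we have $\operatorname{TV}(\mathbb P_0,\bar{\mathbb P}_v)\le\mathbb E_0(1-\Lambda')_+$. For $q\ge100$ we conclude that

$$
\operatorname{TV}(\mathbb P_0,\bar{\mathbb P}_v)^2\le\mathbb E_0(1-\Lambda')^2
\le\frac18+\frac{2J}q+\frac1{\sqrt q}+\big(e^{J/q}-1\big)<\frac14 . \qquad ∎
$$

### B.3 Proof of Theorem 4

**Source size.** Apply Lemma 11 with $w=0$ and $q=\lfloor(32\epsilon)^{-1/2}\rfloor$. Then $q\ge100$, $32\epsilon\le p\le33\epsilon$ and $\ln q\ge\frac14\ln(1/\epsilon)$. Hence

$$
n=\Omega\!\left(\frac{d\ln(1/\epsilon)}{\alpha\epsilon}\right).
$$

Set $K=\max\{2,\ n\alpha\epsilon/(d\ln(1/\epsilon))\}$. Then $n$ is at most the first term of $n_K$, and at least a constant multiple of that term.

**Target size.** Apply Lemma 11 with $w=32\epsilon$ and $q=\lceil\sqrt{CK/\epsilon}\,\rceil$, where $C=30\cdot2^{13}$. Now $p\le\epsilon/(CK)$ and $\ln q\ge\frac12\ln(K/\epsilon)$. The first term of $J$ is at most $64\cdot30\ln(1/\epsilon)/C\le(\ln q)/64$, so the second term exceeds $(\ln q)/64$. Since $w+p\le33\epsilon$ and $w/p\le128CK$,

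$$
m=\Omega\!\left(\frac d\epsilon\cdot\frac{\ln(K/\epsilon)}{\ln K}\right).
$$

**Confidence on the source.** Fix a point $x\neq *$ and two concepts that differ at $x$. Let $Q$ be concentrated on $x$, and let $P$ give mass $2\alpha$ to $x$ and the rest to $*$. If the source sample misses $x$, the learner receives the same input under both concepts, and any output fails for at least one of them. Thus $2\delta\ge(1-2\alpha)^n$, which gives $n=\Omega(L/\alpha)$.

**Confidence on the target.** Take $q^2\ge8n$ and let $P$ be uniform on $\{1\}\times V_q$. Let $g_0$ be the learner's output when all source labels are $0$ and all target points are $*$. Let $x\sim P$ be independent of $g_0$. The guarantee for $f^\star\equiv0$ and a target concentrated on $*$ implies $\Pr[g_0(x)=\bot]\le\alpha+\delta\le1/8$.

Now let $Q$ give mass $2\epsilon$ to $x$ and the rest to $*$. Compare $f^\star\equiv0$ with the indicator of a random line through $x$. The source sample meets this line with probability at most $1/8$. So with probability at least $\frac34(1-2\epsilon)^m$, the learner outputs $g_0$ under both concepts and $g_0(x)\ne\bot$. It then fails for one of them. Hence $2\delta\ge\frac34(1-2\epsilon)^m$, which gives $m=\Omega(L/\epsilon)$.

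Together, the four bounds give $n\ge c\,n_K$ and $m\ge c\,m_K$. ∎

## C Proofs for Section 4.4

In this appendix the source may be any distribution on $\mathcal X\times\mathcal Y$, so that the analysis also covers Corollary 9. Fix an integer $K\ge2$ and a number

$$
a\ge\max\Big\{C_1d\log_K\frac K{\alpha\epsilon},\ \epsilon L\Big\},
\tag{4}
$$

where $C_1$ is a sufficiently large universal constant. Set

$$
\Gamma=4\lceil L/a\rceil,\qquad m=2\lceil16\Gamma a/\epsilon\rceil,\qquad b=\lceil1088\,a/(\alpha\epsilon)\rceil,\qquad n=4Kb .
$$

Then $m=O((a+L)/\epsilon)$ and $n\le5000Ka/(\alpha\epsilon)$. Write $N=(en/d)^d$. Since $a/d\ge C_1$, a large enough $C_1$ ensures

$$
\log_K(2N)\le1+d\log_K\frac K{\alpha\epsilon}+d\log_2\frac{5000e\,a}{d}\le a.
\tag{5}
$$

We first show that a few classifiers cannot err on many decoys without also erring on $S$.

**Lemma 12.** *With probability at least $1-\delta$, the following holds for all $j\ge1$ and $f_1,\dots,f_j\in\mathcal H$. The set $E$ of source examples on which some $f_i$ errs satisfies*

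$$
|E\cap D|\le\log_K(1/\delta)+ja+|E\cap S| .
$$

*Proof.* Condition on the unordered source sample. Then $D$ is a uniformly random subset containing a fraction $\gamma=1/(2K)$ of it. For fixed $E$, the count $|E\cap D|$ is hypergeometric. By Hoeffding (1963, Theorem 4), the expectation of any convex function of this count is at most that under $\operatorname{Bin}(|E|,\gamma)$. Therefore

$$
\mathbb E\big[K^{|E\cap D|}\,2^{-|E\cap S|}\big]\le\Big(\gamma K+\frac{1-\gamma}2\Big)^{|E|}\le1 .
$$

By Markov's inequality, $K\ge2$ and (5), the claim fails for this $E$ with probability at most $\delta K^{-ja}\le\delta(2N)^{-j}$. By Sauer's lemma there are at most $N^j$ sets $E$ for each $j$. Summing over $j\ge1$ gives at most $\delta$. ∎

This bounds the number of decoys that the filter can delete.

**Lemma 13.** *On the event of Lemma 12, filtering any pool made up of some decoys and at most $m$ other points deletes at most $3L+4m/\Gamma$ decoys.*

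*Proof.* Suppose that the critics $f_1,\dots,f_T$ cause deletions, and that $z$ decoys are deleted. If $T=0$ there is nothing to prove. Otherwise put $\Sigma=\sum_{i=1}^T(a+M(f_i))$. Round $i$ deletes more than $\Gamma(a+M(f_i))$ points, so $\Gamma\Sigma\le m+z$.

At a deleted decoy, some $f_i$ differs from $h$, so at least one of the two errs there. Apply Lemma 12 to $h,f_1,\dots,f_T$. Since $M(h)\le M(f_1)$,

$$
z\le\log_K(1/\delta)+2\Sigma\le\log_K(1/\delta)+\frac{2(m+z)}\Gamma .
$$

As $\Gamma\ge4$ and $2\log_K(1/\delta)\le3L$, rearranging gives the claim. ∎

We now apply Lemma 3 once to each sample.

**Proposition 14.** *For each fixed $f\in\mathcal H$, with probability at least $1-3\delta$,*

$$
\operatorname{rej}_P(g)\le\alpha
\qquad\text{and}\qquad
Q\big(g(x)\notin\{f(x),\bot\}\big)\le\frac{5\epsilon}8+\frac{\epsilon M(f)}{2a}.
$$

*Proof.* Let $\rho(W,x)$ indicate that $x$ is deleted when the pool $W$ is filtered. Averages over $s$ and $t$ use the ranges in Section 4.4.

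**Source.** Condition on $S$ and $X$, and apply Lemma 3 to the decoys with

$$
\ell(W,x)=\operatorname{avg}_t\,\rho(W+X_{<t}+x,\ x).
$$

For each $t$, all terms of $\sum_{x\in W}\ell(W-x,x)$ refer to the same pool $W+X_{<t}$. By Lemma 13, this sum is at most $\kappa=3L+4m/\Gamma$ on the event of Lemma 12. A rejected point is deleted in at least half of the runs. So, except with probability $2\delta$,

$$
\operatorname{rej}_P(g)\le\frac{8(\kappa+L)}b=\frac{32(L+m/\Gamma)}b\le\alpha,
$$

where we used $L\le a/\epsilon$ and $m/\Gamma\le33a/\epsilon$.

**Target.** Condition on $S$ and $D$, and apply Lemma 3 to $X$ with

$$
\ell(W,x)=\mathbf 1[f(x)\ne h(x)]\cdot\operatorname{avg}_s\big(1-\rho(D_{<s}+W+x,\ x)\big).
$$

When the filter stops, $\Delta(f)\le\Gamma a$. So at most $\Gamma a+\Gamma M(f)$ surviving points have $f\ne h$, and this bounds every leave-one-out sum. An accepted point survives more than half of the runs. Except with probability $\delta$,

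$$
Q\big(g(x)\notin\{f(x),\bot\}\big)\le\frac{16\,(\Gamma a+\Gamma M(f)+L)}m .
$$

The result follows from $m\ge32\Gamma a/\epsilon$ and $L\le\Gamma a/4$. ∎

*Proof of Theorem 5.* Rounding $K$ down and replacing $\delta$ by $\delta/3$ change the stated bounds only by constants. Take equality in (4) and apply Proposition 14 to $f^\star$, for which $M(f^\star)=0$.

If $L\le d\ln(1/(\alpha\epsilon))$, then $a=O(d\ln(1/(\alpha\epsilon)))$ and the sample sizes are as stated. Otherwise, run the learner with $2$ in place of $K$. This gives $m=O(L/\epsilon)$ and $n=O\big(d\ln(1/(\alpha\epsilon))/(\alpha\epsilon)+L/\alpha\big)$, again within the stated bounds.

For binary labels, maximizing (2) is empirical risk minimization on $\Gamma$ copies of $S$ together with the examples $(x,1-h(x))$ for $x\in W'$. Every round except the last deletes a point, and a query requires $bm/2$ runs of the filter. The number of oracle calls is therefore polynomial. ∎

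## D Proofs for Section 4.5

We may assume that $K$ and $1/\epsilon$ are integers. We may also assume $K\le1/\epsilon$, since increasing $K$ beyond this value changes $m_K$ by at most a factor of $2$. The main step covers an unknown member of a family by a few other members, using only unlabeled data.

**Lemma 15.** *There is a rule that takes a family $\mathcal A$ of VC dimension at most $d$, a sample of size $O(m_K)$ from $Q$, and an independent seed $\omega$, and returns a union $R_\omega$ of at most $6K/\epsilon$ members of $\mathcal A$. For each fixed $A\in\mathcal A$, with probability at least $1-2\delta$ over the sample,*

$$
\mathbb E_\omega\,Q(A\setminus R_\omega)=O(\epsilon).
$$

*Proof.* Let $s=\lceil C_2(d\log_K(K/\epsilon)+L)\rceil$ for a large constant $C_2$, and let $k=s/\epsilon$. Draw independent samples $X'\sim Q^k$ and $X\sim Q^{2k}$.

**A finite list.** For each $I\in\mathcal I_k$ and each trace of $\mathcal A$ on $X'_I$, choose a member of $\mathcal A$ with that trace, by a rule depending only on $X'_I$ and the trace. Let $\mathcal B$ collect the chosen sets. Then $|\mathcal B|\le3k(ek/d)^d\le(ek/d)^{3d}$, so for large $C_2$,

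$$
\log_K|\mathcal B|\le3d\log_K(1/\epsilon)+3d\log_2(es/d)\le s/2.
\tag{6}
$$

Let $B_I$ be the set chosen for the trace of $A$ on $X'_I$, and put $\phi(x)=\operatorname{avg}_I\mathbf 1[x\in B_I]$. Apply Theorem 1 to the family $\{A\setminus B:B\in\mathcal A\}$, with $F(X'_I)=A\setminus B_I$. With probability at least $1-\delta$,

$$
Q\big(A\cap\{\phi<1/2\}\big)=O\big((d+L)/k\big)=O(\epsilon).
\tag{7}
$$

**Random committees.** For $\mathcal C\subseteq\mathcal B$, let $R(\mathcal C)$ be the union of its members. For a multiset $W$, define the distribution

$$
\pi_W(\mathcal C)\ \propto\ K^{\,|W\cap R(\mathcal C)|-s|\mathcal C|}.
$$

The seed selects $t\in(k,2k]$ uniformly and draws $K$ independent committees from $\pi_{X_{<t}}$. We discard those with more than $6/\epsilon$ members, and let $R_\omega$ be the union of $R(\mathcal C)$ over the rest.

The empty committee has weight $1$. By (6), a single draw is therefore discarded with probability at most

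$$
\sum_{j>6/\epsilon}K^{2k-sj/2}\le K^{-k}.
$$

So some draw is discarded with probability at most $K^{1-k}\le\epsilon$.

Fix $W$ and $x$, and let $\theta=\pi_W(x\in R(\mathcal C))$. Since $(1-\theta)^{K-1}(1+(K-1)\theta)\le1$,

$$
(1-\theta)^K\le\frac{1-\theta}{1+(K-1)\theta}=\pi_{W+x}\big(x\notin R(\mathcal C)\big).
$$

Consequently,

$$
\Pr_\omega[x\notin R_\omega]\le\epsilon+\operatorname{avg}_t\,\pi_{X_{<t}+x}\big(x\notin R(\mathcal C)\big).
\tag{8}
$$

**The leave-one-out count.** Fix $B\in\mathcal B$, and let $U(\mathcal C)$ count the points of $W$ in $B\setminus R(\mathcal C)$. If $B\in\mathcal C$, then $U=0$. Otherwise, adding $B$ to $\mathcal C$ multiplies its weight by $K^{U-s}$, and this operation is injective. Hence $\mathbb E_{\pi_W}K^U\le1+K^s$, and Jensen's inequality gives $\mathbb E_{\pi_W}U\le s+1$.

Define $\ell(W,x)=\phi(x)\,\pi_{W+x}(x\notin R(\mathcal C))$. Averaging the last bound over the sets $B_I$ shows that $\sum_{x\in W}\ell(W-x,x)\le s+1$ for every $W$. Conditionally on $X'$, Lemma 3 gives, with probability at least $1-\delta$,

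$$
\operatorname{avg}_t\,\mathbb E_{x\sim Q}\,\ell(X_{<t},x)\le\frac{4(s+1+L)}k=O(\epsilon).
\tag{9}
$$

Outside the set in (7) we have $\mathbf 1_A\le2\phi$. Combining (7), (8) and (9) proves the lemma. ∎

*Proof of Theorem 7.* Let $Z$ be the source sample, of size $n$. For $I\in\mathcal I_n$, let $\mathcal H_I$ contain the members of $\mathcal H$ consistent with $Z_I$. Choose $h_I\in\mathcal H_I$ by a rule depending only on $Z_I$. Apply Lemma 15 to the family

$$
\mathcal A_I=\big\{\{f\ne h_I\}:f\in\mathcal H_I\big\},
$$

using the same target sample and seed for every $I$. Let $g_{I,\omega}$ abstain on the resulting set $R_{I,\omega}$ and follow $h_I$ elsewhere.

Let $g_\omega(x)$ be the label returned by more than half of the $g_{I,\omega}(x)$, or $\bot$ if there is none. The learner returns $g$, where $g(x)$ is the label that $g_\omega(x)$ takes with probability above $1/2$ over $\omega$, or $\bot$ if there is none.

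**Source.** Fix the target sample and $\omega$. The set $\{g_{I,\omega}\ne f^\star\}$ is a union of at most $1+6K/\epsilon$ sets of the form $\{f\ne f^\star\}$ with $f\in\mathcal H_I$. It is determined by $Z_I$ and contains no point of $Z_I$. Unions of this many such sets, with $f$ ranging over $\mathcal H$, have VC dimension $O(Kd\ln(1/\epsilon)/\epsilon)$, because $K\le1/\epsilon$. By Theorem 1, a sample of size $n=O(n_K)$ ensures $P(g_\omega\ne f^\star)\le\alpha/4$ with probability at least $1-\delta$.

Call $\omega$ *good* if this inequality holds. By Fubini's theorem and Markov's inequality, except with probability $4\delta$ the good seeds have measure at least $3/4$. In that case, $g(x)=\bot$ implies that good seeds with $g_\omega(x)\ne f^\star(x)$ have measure at least $1/4$. Hence $\operatorname{rej}_P(g)\le\alpha$.

**Target.** Fix $Z$. The classifier $g_{I,\omega}$ returns a wrong label exactly on $A_I\setminus R_{I,\omega}$, where $A_I=\{f^\star\ne h_I\}\in\mathcal A_I$. Call $I$ *good* if the conclusion of Lemma 15 holds for $A_I$. By Markov's inequality, except with probability $8\delta$ at least $3/4$ of the indices are good.

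Suppose that $g(x)$ is a wrong label. Then for more than half of the seeds, at least a quarter of all indices are both good and wrong at $x$. Therefore

$$
\operatorname{err}_Q(g)\le8\operatorname{avg}_I\Big(\mathbf 1[I\text{ is good}]\ \mathbb E_\omega Q(A_I\setminus R_{I,\omega})\Big)=O(\epsilon).
$$

Rescaling $\epsilon$ and $\delta$ by constants completes the proof. ∎

## E Proofs for Section 5

*Proof of Theorem 8.* Finite graph dimension suffices by Theorem 5. For the lower bound, let $r=d-1\ge1$, and let $x_0,\dots,x_r$ be shattered by the sets $\{f\ne h\}$ for some function $h$.

Choose $B\subseteq\{1,\dots,r\}$ uniformly. Choose $f^\star\in\mathcal H$ that differs from $h$ at exactly those $x_i$ with $i\in B$. Let $Q$ be uniform on $x_1,\dots,x_r$. Let $P$ give mass $32\alpha/r$ to each $x_i$ with $i\ge1$ and $i\notin B$, and the rest to $x_0$. All observed labels then agree with $h$.

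Put $u_i=\mathbf 1[g(x_i)\ne h(x_i)]$ for $i\notin B$, and $u_i=\mathbf 1[g(x_i)=h(x_i)]$ for $i\in B$. When the learner succeeds, the average of the $u_i$ is at most $1/32+\epsilon\le1/16$. Its expectation is therefore at most $1/8$.

Changing whether $i\in B$ changes the law of the data by at most $32\alpha n/r$ in total variation. So $\mathbb E\,u_i\ge\frac12(1-32\alpha n/r)$ for every $i$, which forces $n\ge r/(64\alpha)$. If the graph dimension is infinite, this holds for all $r$ and no pair is achievable. ∎

*Proof of Corollary 9.* Use Proposition 14 with $K=2$ and $a=C_1d\log_2(2/(\alpha\epsilon))+2L$. Let $\eta=\operatorname{err}_P(f)$. Since $\mathbb E\,e^{M(f)}\le e^{2n\eta}$, we have $M(f)\le2n\eta+L$ except with probability $\delta$. Using $n\le10^4a/(\alpha\epsilon)$ and $L\le a/2$,

$$
\operatorname{err}_Q(g)\le\operatorname{err}_Q(f)+\frac{5\epsilon}8+\frac{\epsilon(2n\eta+L)}{2a}
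\le\operatorname{err}_Q(f)+\epsilon+\frac{10^4\eta}\alpha .
$$

The total failure probability is at most $4\delta$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎
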